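\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\ACA}{\mathsf{ACA}}
\newcommand{\PRA}{\mathsf{PRA}}
\newcommand{\JH}{\mathsf{JH}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\Con}[1]{\mathit{Con}_{\mathrm{#1}}}
\newcommand{\vI}{\vdash_{\mathrm I}}
\newcommand{\vO}{\vdash_{\mathrm{OI}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\KO}{\mathcal O}
\newcommand{\suc}{\mathbf S}
\newcommand{\N}{\ \mathsf N}
\newcommand{\B}{\ \mathsf B}
\newcommand{\nm}[1]{\underline{#1}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\ev}{\Downarrow}
\newcommand{\hs}{\rightsquigarrow}
\newcommand{\last}{\mathrm{end}}

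\title{Dependent Choice and the Strength of\\ Inductive Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inductive Grounded Arithmetic (IGA) is Ford's paracomplete arithmetic of
programs with induction over positive fixed points. It has no excluded
middle and no conditional proof from undecided hypotheses. This paper shows
that its entailments between well-foundedness claims are nevertheless
exactly those of classical $\Sigma^1_1$ dependent choice. For relations
primitive recursive in a total function parameter, IGA derives one claim from
others, true or false, if and only if $\Sigma^1_1\text{-}\DC_0$ proves the
corresponding implication. So the two systems have the same $\Pi^0_2$
theorems, and IGA derives the consistency of Reflective Grounded Arithmetic,
which Ford left open. A rule that decides universals with decided instances
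turns IGA into OIGA. The arithmetical theorems of OIGA are exactly those of
the theory of jump hierarchies of length below $\varphi(\omega,0)$, whose
ordinal is $\varphi(\varphi(\omega,0),0)$. In particular OIGA derives the
consistency of IGA. Finally, the claim that a code lies in Kleene's $\KO$ is
consistent with IGA whenever no jump $0^{(\omega^k)}$, $k<\omega$, computes a
descending path from the code, and no single $k$ suffices. This proves Ford's
prediction for codes without hyperarithmetic paths; its analogue for OIGA is
false. The theorems concern the presentations fixed in
Section~\ref{sec:bg}, with standard consistency sentences.
\end{abstract}

\section{Introduction}

G\"odel's second theorem names a sentence that a system cannot prove. It does
not say which stronger systems prove that sentence, or which of the
hypotheses that one might add are safe. For classical systems, proof theory
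answers such questions by comparison with a few well-understood theories.
This paper makes the comparison for two systems in which even an arithmetical
sentence is a program, and a program need not have a value.

Ford~\cite{For26} proves the second theorem for Reflective Grounded
Arithmetic (RGA) and for IGA, its extension by a rule of \emph{ground
induction}. He then considers two ways to go further. One is a rule, ATI,
under which a universal is decided when all its instances are. It turns RGA
into OGA and IGA into OIGA. The other is to adopt the hypothesis that a code
$a$ is an ordinal notation, which gives the system IGA$[a]$. His paper
identifies none of these systems with a classical theory, and it ends with
the questions in Table~\ref{tab}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{0.43\linewidth}p{0.22\linewidth}p{0.29\linewidth}@{}}
\hline
question & status in \cite{For26} & answer\\
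\hline
Does IGA derive $\Con{RGA}$? & open & yes (Cor.~\ref{cor:iga})\\
Does OGA derive $\Con{RGA}$? & open & yes (Cor.~\ref{cor:oiga})\\
Does OIGA derive $\Con{IGA}$? & open, with an obstruction to one route & yes (Cor.~\ref{cor:oiga})\\
Is IGA$[a]$ consistent if $a\notin\KO$ has no hyperarithmetic descending path? & predicted & yes, under a weaker hypothesis (Thm.~\ref{thm:threshold}); not always for OIGA (Thm.~\ref{thm:harrison})\\
\hline
\end{tabular}
\caption{Consistency questions of \cite[\S13]{For26}.}
\label{tab}
\end{table}

\paragraph{Takeaways.}
Three results give these answers. A \emph{claim} is, up to interderivability,
a statement that a number is accessible for a relation primitive recursive in
a total function parameter. Write $\DC$ for $\Sigma^1_1\text{-}\DC_0$ and
$\kappa$ for $\varphi(\omega,0)$.
\begin{enumerate}
\item[(a)] \emph{On claims, IGA is classical dependent choice}
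(Theorem~\ref{thm:main}). Finitely many claims entail another in IGA exactly
when $\DC$ proves the implication. Every $\Pi^1_2$ sentence can be put in
this form, so the entailments of IGA determine the whole $\Pi^1_2$ theory of
$\DC$. Neither direction of the proof uses ordinal notations.
\item[(b)] \emph{ATI raises the strength from $\kappa$ to $\varphi(\kappa,0)$}
(Theorem~\ref{thm:oiga}). OIGA derives an arithmetical sentence exactly when
it follows from the existence of jump hierarchies of some length below
$\kappa$. Ford reports that IGA and OIGA prove accessibility for the same
Veblen notations, those below $\kappa$ \cite[\S10.4]{For26}. That invariant
therefore does not measure the consistency strength of a grounded system.
\item[(c)] \emph{The consistency of a notation claim has an exact criterion}
(Theorems~\ref{thm:threshold} and~\ref{thm:harrison}). IGA$[a]$ is
inconsistent exactly when $\DC$ proves $a\notin\KO$. In that case some
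$0^{(\omega^k)}$ computes a descending path from $a$, and arbitrarily large
$k$ are needed. OIGA derives a contradiction from a notation claim whose code
has no hyperarithmetic path at all.
\end{enumerate}

\paragraph{Viewpoints and conventions.}
As in \cite{For26}, a statement about derivability is \emph{classical}, and
is kept apart from a \emph{derivation in} the named system. The proofs here
are not mechanized. Ford's paper leaves some definitions to companion papers
and to an Isabelle development, which were not available for this work: the
head step, the syntax of positive fixed points, the exact form of ATI, and
the coding of $\KO$. Section~\ref{sec:bg} fixes these in accordance with their
use in \cite{For26}, and every theorem refers to the systems so defined.

\paragraph{What is new.}
The ordinal $\kappa$ is known for classical theories of positive induction,
which embed in $\DC$ \cite{Pro06,AR10}. The tools used below are also
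established ones: $\omega$-logic, realizability, and interpretation by stages
(Section~\ref{sec:related}). What is new is the two-way conservation theorem
for entailments with arbitrary claims as hypotheses, the strength of OIGA,
and the results on false claims. The main step is Lemma~\ref{lem:dc}, which
eliminates dependent choice by an induction that discharges only decided
hypotheses.

\paragraph{Outline.}
Section~\ref{sec:bg} fixes the systems. Section~\ref{sec:lower} turns
classical proofs into entailments, and Section~\ref{sec:upper} proves the
converse. Section~\ref{sec:oiga} treats OIGA and Section~\ref{sec:claims}
notation claims. Sections~\ref{sec:related} and~\ref{sec:concl} give related
work and open questions.

\section{Background}
\label{sec:bg}

\subsection{The grounded systems}

\paragraph{The language.}
Terms are built from variables and the constants $\bot,0,\cR,\cA$ by
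$\suc a$, $a=b$, $\neg a$, $a\lor b$, $\lambda x.b$ and application. Formulas
are terms. The numeral of $n$ is $\nm n$. The abbreviations are
\begin{gather*}
\forall x.b:=\cA(\lambda x.b),\qquad \exists x.b:=\neg\forall x.\neg b,\qquad
a\land b:=\neg(\neg a\lor\neg b),\\
a\to b:=\neg a\lor b,\qquad a\N:=(a=a),\qquad a\B:=a\lor\neg a .
\end{gather*}
A term $a$ is \emph{decided} in a context that derives $a\B$. The head steps,
with $\vec s$ any list of further arguments, are
\[
(\lambda x.b)\,a\,\vec s\hs b[a/x]\,\vec s,\qquad
\cR\,g\,h\,0\,\vec s\hs g\,\vec s,\qquad
\cR\,g\,h\,(\suc\nm m)\,\vec s\hs h\,\nm m\,(\cR\,g\,h\,\nm m)\,\vec s .
\]

\paragraph{The rules.}
RGA derives judgments $\Gamma\vdash c$ by the rules of the calculus
\textsf{gcalc} of \cite{For26}. Below, $\Rightarrow$ is a rule in a fixed
context, $\Leftrightarrow$ gives both directions, and eigenvariables are
fresh.
\begin{itemize}
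\item Hypothesis, weakening, cut, and substitution of a term for a variable
throughout a judgment.
\item $a\Leftrightarrow a=\nm1$;\quad $\neg a\Leftrightarrow a=0$;\quad
$a\Leftrightarrow\neg\neg a$;\quad $a,\neg a\Rightarrow c$;\quad
$\neg a,\neg b\Leftrightarrow\neg(a\lor b)$;\quad introduction and
elimination of $\lor$.
\item Symmetry of $=$ and $\ne$;\quad $a=b,\ p[a]\Rightarrow p[b]$;\quad
$a\N,\ b\N\Rightarrow(a=b)\B$;\quad $(a=b)\B\Rightarrow a\N\land b\N$.
\item $0\N$;\quad $a\N\Leftrightarrow\suc a\N$;\quad
$a\N\Rightarrow\suc a\ne0$;\quad $\suc a=\suc b\Rightarrow a=b$;\quad
$a\ne b\Leftrightarrow\suc a\ne\suc b$;\quad $\bot\N\Rightarrow c$.
\item Number induction: from $\Gamma\vdash c[0]$, from
$\Gamma,x\N,c[x]\vdash c[\suc x]$ and from $\Gamma\vdash a\N$, infer
$\Gamma\vdash c[a]$.
\item For $c\hs c'$: $c\Leftrightarrow c'$;\quad
$\neg c\Rightarrow\neg c'$;\quad $c'\N\Rightarrow c=c'$.
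\item The recursor rule: $m\N,\ h\,m\,(\cR\,g\,h\,m)\N\Rightarrow
\cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)$.
\item $\cA u,\ a\N\Rightarrow u\,a$;\quad
$\neg(u\,a),\ a\N\Rightarrow\neg\cA u$;\quad from $\Gamma,x\N\vdash u\,x$
infer $\Gamma\vdash\cA u$;\quad from $\Gamma\vdash\neg\cA u$ and
$\Gamma,x\N,\neg(u\,x)\vdash c$ infer $\Gamma\vdash c$.
\end{itemize}

An \emph{operator} $\Phi(a,x)$ is built by $\neg,\lor,\forall$ from terms
without the variable $a$ and from terms $a\,e$. Each $a\,e$ lies under an
even number of negations, and $e$ is built by $\suc$ from $0$, from $x$, or
from a variable bound by one of these quantifiers. Put $\mu\Phi=W\,W$ with
$W=\lambda w.\lambda x.\Phi(w\,w,x)$. Then $\mu\Phi\,t$ reaches
$\Phi(\mu\Phi,t)$ in two head steps. The two further rules are
\[
\frac{\Gamma\vdash\mu\Phi\,t\qquad
\Gamma,i\N,\Phi(\lambda x.c,i)\vdash c[i/x]\qquad\Gamma\vdash t\N}
{\Gamma\vdash c[t/x]}\ \text{(ground induction)}
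\qquad
\frac{\Gamma,x\N\vdash(u\,x)\B}{\Gamma\vdash(\cA u)\B}\ \text{(ATI)}.
\]
The term $c$ is the \emph{motive}. IGA, written $\vI$, is RGA with ground
induction. OGA is RGA with ATI, and OIGA, written $\vO$, has both rules.

\subsection{Reasoning inside the systems}

Let $f$ be a variable and $\Tot(f):=\forall x.(f\,x)\N$. Let $\PRA(f)$ be
primitive recursive arithmetic relative to an unspecified function $f$.

\begin{lem}\label{lem:kit}
The following hold in RGA.
\begin{enumerate}
\item If $c\hs c'$, then $\neg c'\Rightarrow\neg c$ and $c'\B\Rightarrow c\B$.
\item $\land,\lor,\forall,\exists$ have their usual introduction and
elimination rules, the quantifiers ranging over numbers. The conditional has
modus ponens, and it has introduction when the antecedent is decided.
\item Under $\Tot(f)$, each function symbol of $\PRA(f)$ has a term that is
total on numbers and satisfies the defining equations. If their variables are
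assumed to be numbers, quantifier-free formulas are decided and the theorems
of $\PRA(f)$ are derivable.
\end{enumerate}
\end{lem}

\begin{proof}
(1) From $\neg c'$ follow $c'=0$, $c'\N$, $c=c'$, $c=0$ and $\neg c$.
(2) Unfold the abbreviations and use (1). For conditional proof, split on the
decided antecedent.
(3) Composition is $\lambda$-abstraction, and $c'\N\Rightarrow c=c'$ gives
its equation. Primitive recursion is $\cR$. Number induction with the motive
$(\cR\,g\,h\,x)\N$ gives totality, by the head step at $0$ and the recursor
rule, and the same two rules then give the equations. Equations between
numbers are decided, and $\neg$ and $\lor$ preserve decidedness. So classical
propositional logic applies to quantifier-free formulas, and induction is a
rule.
\end{proof}

An argument \emph{in IGA} uses these rules, the two inductions, and earlier
entailments, which are applied by substitution and cut. The hypothesis
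$\Tot(f)$ is tacit, and so are decided hypotheses saying what a variable
codes. If $f$ occurs nowhere else, substituting $\lambda x.0$ removes
$\Tot(f)$. Every conditional in a motive below has a decided antecedent.

An arithmetical sentence, in the language of $\PRA$, is read as a term. The
sentence $\Con{S}$ says that a primitive recursive line-by-line checker
accepts no $\mathrm S$-derivation of $0=\nm1$. As usual, the arithmetization
is assumed to be standard: $\PRA$ proves that the checker accepts exactly the
derivations.

\subsection{Claims}

For a relation $\prec$ defined in $\PRA(f)$, let $\Acc_\prec=\mu\Phi$ with
$\Phi(a,x)=\forall y.(y\prec x\to a\,y)$. If $y\prec x$, then $y$ is a
\emph{child} of $x$.

\begin{defi}
A \emph{claim} is a term $C$ with a second-order formula $C^{\mathrm{cl}}$,
its \emph{classical reading}, such that for some $\prec$ and $n$: $C$ is
interderivable with $\Acc_\prec\,\nm n$ in IGA, and $C^{\mathrm{cl}}$ is
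equivalent in $\ACA_0$ to ``there is no infinite $\prec$-descending sequence
from $n$''.
\end{defi}

The fixed point $\KO$ has three clauses. The zero code is in $\KO$. The code
$\pr{1,b}$ is in $\KO$ if $b$ is. The code $\pr{2,e}$ is in $\KO$ if for every
$n$ there is a computation $w$ of the $n$th member of the primitive recursive
sequence with index $e$, and its output $\mathrm{out}(w)$ is in $\KO$. Being
such a computation is primitive recursive, and $\PRA$ proves that the output
is unique. IGA$[a]$ is IGA with the hypothesis $\KO\,\nm a$.

Define a relation on nodes $[b]$ and $[e,n,w]$ as follows. The node of the
zero code has no child. The node $[\pr{1,b}]$ has the child $[b]$, and
$[\pr{2,e}]$ has the children $[e,n,0]$. Every other $[b]$ is its own child.
The child of $[e,n,w]$ is $[\mathrm{out}(w)]$ if $w$ is a computation for
$e,n$, and $[e,n,w+1]$ otherwise. A \emph{path} of the code $a$ is an
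infinite descending sequence from $[a]$, and $a\in\KO$ means that $a$ has no
path. An ill-shaped code or a missing value below $a$ gives a computable
path. In their absence, a path is a descending sequence of codes with the
searches filled in.

\begin{lem}\label{lem:claims}
With their evident readings, the following are claims: the $\Pi^0_2$
sentences in $f$, among them $0=\nm1$; the sentences
$\WF(\prec):=\forall x.\Acc_\prec\,x$; and the notation claims $\KO\,\nm a$.
\end{lem}

\begin{proof}
For $\forall x\exists y\,P(x,y)$, take a root with children $[x,0]$, and give
$[x,v]$ the child $[x,v+1]$ exactly when $\neg P(x,v)$. From $P(x,y)$,
downward induction gives $\Acc[x,v]$ for $v\le y$. For the converse, use
ground induction with the motive that asserts $\exists y\,P(x,y)$ at $[x,v]$
and the whole sentence at the root.

For $\WF(\prec)$, put a new root above a copy of $\prec$. Ground induction
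carries accessibility to the copy and back.

For $\KO$, ground induction gives $\KO\,x\vI\Acc[x]$, with the same downward
induction at a limit code. For the converse, the motive asserts $\KO\,b$ at
$[b]$. At $[e,n,w]$ it asserts that some computation for $e,n$ has its output
in $\KO$.
\end{proof}

\subsection{The classical theories}

Notation follows Simpson \cite{Sim09}. Classical theories have the symbols of
$\PRA(f)$, so a theorem about $f$ is a theorem about every function. $\ACA$
is $\ACA_0$ with full induction. $\Pi^0_\alpha\text{-}\mathsf{CA}_0$ adds to
$\ACA_0$ that the standard notation $\alpha$ is well-ordered and that every
set has a jump hierarchy along $\alpha$. Let
$\JH_{<\lambda}=\bigcup_{\alpha<\lambda}\Pi^0_\alpha\text{-}\mathsf{CA}_0$.
Since $\kappa$ is closed under multiplication, $\JH_{<\kappa}$ proves
arithmetical transfinite recursion along each $\alpha<\kappa$. The following
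facts are used.
\begin{enumerate}
\item[(F1)] $\DC$ proves induction for $\Pi^1_1$ formulas along every
well-founded relation \cite[Theorem~VIII.5.12]{Sim09}.
\item[(F2)] $\DC$ and $\JH_{<\omega^\omega}$ have the same $\Pi^1_2$
theorems. The ordinal of $\DC$ is $\kappa$: it proves each $\alpha<\kappa$
well-ordered, and its consistency follows in $\ACA_0$ from the
well-orderedness of $\kappa$ \cite{Can86}.
\item[(F3)] The ordinal of $\Pi^0_{\omega^\alpha}\text{-}\mathsf{CA}_0$ is
$\varphi(\alpha+1,0)$ (\cite{Sch77}; see \cite[\S1]{MM11}). So the ordinal of
$\JH_{<\kappa}$ is $\varphi(\kappa,0)$, and
$\Pi^0_{\omega^\omega}\text{-}\mathsf{CA}_0$ proves $\kappa$ well-ordered.
\item[(F4)] For arithmetical $\theta(e,X)$ there is a uniformly primitive
recursive family of nonempty trees $T_e$ such that, provably in $\ACA_0$,
$T_e$ has a path if $\exists X\,\theta(e,X)$, and each path of $T_e$ computes
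such an $X$ \cite[Lemma~V.1.4]{Sim09}. This relativizes to $f$.
\item[(F5)] If $X_{n+1}'\le_T X_n$ for all $n$, then $X_0$ computes every
hyperarithmetic set \cite{EP70}.
\end{enumerate}

\section{Classical proofs as entailments}
\label{sec:lower}

This section reads a $\Pi^1_1$ statement as its own derivability in cut-free
$\omega$-logic, which is a fixed point of IGA. A $\Sigma^1_1$ statement is
never asserted. Its negation becomes a hypothesis of an entailment, so that a
classical cut on it becomes a cut of IGA.

\subsection{The finite calculus}

Over $\ACA_0$, $\DC$ is axiomatized by
\[
\forall X\exists Y\,A(X,Y)\to\exists Z\forall x\,A((Z)_x,(Z)_{\suc x})
\]
for arithmetical $A$, where $t\in(Z)_s$ stands for $\pr{s,t}\in Z$. To
recover the usual scheme, let $A(X,Y)$ say that $Y$ codes a finite sequence
of choices with their $\Sigma^1_1$ witnesses, and that $Y$ properly extends
$X$ if $X$ also codes one. Adding a true conjunct, one may assume that $X$
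occurs in $A$.

Present the theory in Tait's one-sided calculus \cite{Tai68}. The logical
rules are the usual ones, and the witness for $\exists X$ is a variable. The
initial sequents, which may have side formulas, are:
\begin{enumerate}
\item[(i)] complementary literals, and the instances of the equality axioms,
successor axioms and defining equations, written as sets of literals;
\item[(ii)] $0\notin U,\ \exists x(x\in U\land\suc x\notin U),\ t\in U$;
\item[(iii)] $\exists X\forall x\,((x\in X\lor\neg B)\land(x\notin X\lor B))$,
for arithmetical $B$ without $X$.
\end{enumerate}
Dependent choice is the rule
\[
\frac{\Gamma,\ \exists Y\,A(U,Y)}
{\Gamma,\ \exists Z\forall x\,A((Z)_x,(Z)_{\suc x})}
\qquad(U\text{ not in the conclusion}).
\]
Call a formula \emph{simple} if it is arithmetical or has the form
$\forall X\,A$ or $\exists X\,A$ with $A$ arithmetical. All principal
formulas just listed are simple. By standard partial cut elimination, a
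provable sequent of simple formulas has a derivation in which all formulas
are simple.

\subsection{$\omega$-logic as a fixed point}

Fix finitely many function symbols, including $0$, $\suc$ and pairing. The
value $|t|$ of a closed term in these symbols is primitive recursive in $f$.
An \emph{$\omega$-sequent} is a finite set of formulas $A$ or $\forall X\,A$,
with $A$ arithmetical and no number variable free. The free set variables are
$U_0,U_1,\dots$, and commas denote unions.

The formulas $A\lor B$ and $\exists x\,A$ are \emph{disjunctive}. The
formulas $A\land B$, $\forall x\,A$ and $\forall X\,A$ are
\emph{conjunctive}. The \emph{components} of a binary formula are $A$ and
$B$. Those of a quantified formula are its instances at all closed terms, or
at all $U_k$. Let $D$ be the fixed point with the following clauses for
$D(\Sigma)$:
\begin{itemize}
\item $\Sigma$ is an \emph{axiom}: it contains a true equation or inequation,
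or literals $s\in U$ and $t\notin U$ with $|s|=|t|$;
\item $\Sigma$ contains a disjunctive $F$, and $D(\Sigma,G)$ for some
component $G$ of $F$;
\item $\Sigma$ contains a conjunctive $F$, and $D(\Sigma,G)$ for every
component $G$ of $F$.
\end{itemize}
In the last two clauses $F$ is \emph{principal}. The side conditions are
decided, and the argument $\Sigma,G$ can be named by a quantified variable.
So these clauses form an operator.

\begin{lem}\label{lem:D}
IGA derives the following, with variables for the codes.
\begin{enumerate}
\item Weakening: $D(\Gamma)\vI D(\Gamma')$ for $\Gamma\subseteq\Gamma'$.
\item Inversion: $D(\Gamma,F)\vI D(\Gamma,G)$ if $G$ is a component of the
conjunctive $F$, or if $F$ is a set literal and $G$ replaces its term by one
of equal value.
\item Identity: $D(A(\vec s),\neg A(\vec t))$ for arithmetical $A$ and
$|\vec s|=|\vec t|$.
\item Substitution: $D(\Gamma)\vI D(\Gamma\sigma)$ for a finite simultaneous
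substitution $\sigma$ of arithmetical abstracts $\{x:B(x)\}$ for set
variables.
\item Generalization: $D(\Gamma,A(U))\vI D(\Gamma,\forall X\,A)$ if $U$ does
not occur in the latter sequent.
\item Cut, for each fixed $r$: $D(\Gamma,C),\ D(\Gamma,\neg C)\vI D(\Gamma)$
for arithmetical $C$ of logical depth at most $r$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Use ground induction with the motive
$\forall\Gamma'.(\Sigma\subseteq\Gamma'\to D(\Gamma'))$, and reapply each
clause. Weakening is tacit from now on.

(2) The motive is $D(\Sigma\setminus\{F\},G)$. An axiom stays an axiom. If $F$
is principal, take the induction hypothesis at the component $G$. Otherwise
reapply the clause.

(3) Use number induction on the depth, with $A,\vec s,\vec t$ universally
quantified in the motive. Literals give axioms. In the step, take any
component of the conjunctive formula and choose the matching component of the
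disjunctive one.

(4) The motive is $\forall\sigma.D(\Sigma\sigma)$. An axiom on set literals
becomes an instance of (3). Suppose that $\forall X\,A$ is principal. To
obtain the component at $U_k$, take $U_j$ not in $\Sigma$ and use the
induction hypothesis for $\Sigma,A(U_j)$, with $\sigma$ changed to send $U_j$
to $U_k$. The other clauses commute with $\sigma$.

(5) By (4), $D(\Gamma,A(U_k))$ for every $k$.

(6) The induction on $r$ is external. By symmetry, let $C$ be disjunctive, a
set literal, or a false equation or inequation. Keep $D(\Gamma,\neg C)$ in
the context and use the motive $D(\Sigma\setminus\{C\},\Gamma)$. If an axiom
needs $C$, then $C$ is a set literal and $\Sigma$ contains a variant of
$\neg C$ with a term of equal value, so (2) applies. Suppose that $C$ is
principal, with component $G$. The induction hypothesis gives
$D(\Sigma\setminus\{C\},\Gamma,G)$, and (2) gives $D(\Gamma,\neg G)$. Cut at
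the smaller depth. In all other cases reapply the clause.
\end{proof}

\subsection{Dependent choice by ground induction}

\begin{lem}\label{lem:dc}
Let $\Lambda$ be an $\omega$-sequent and $A(X,Y)$ an arithmetical formula in
which $X$ occurs, both possibly given by open code terms. Suppose that in a
context $\mathcal H$, with fresh variables $\Delta$ and $k$,
\begin{equation}\label{eq:step}
\mathcal H,\ \Lambda\subseteq\Delta,\ D(\Delta,\forall Y\neg A(U_k,Y))\ \vI\ D(\Delta).
\end{equation}
Then
$\mathcal H,\ D(\Lambda,\forall Z\exists x\,\neg A((Z)_x,(Z)_{\suc x}))\vI D(\Lambda)$.
\end{lem}

\begin{proof}
Argue in IGA. Choose $m$ so that no $U_j$ with $j\ge m$ occurs in $\Lambda$
or $A$. Put $Z=U_m$, $V_n=U_{m+2n+2}$, and
\[
E=\exists x\,\neg A((Z)_x,(Z)_{\suc x}),\qquad
K_N=\Lambda\cup\{\neg A(V_n,V_{n+1}):n<N\}.
\]
Inversion gives $D(\Lambda,E)$.

Call a formula \emph{$N$-bounded} if it contains no $V_n$, and $Z$ occurs in
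it only in literals on atoms $\pr{s,t}\in Z$ with $s$ closed and $|s|\le N$.
For such an $F$, let $F^\natural$ replace each of these atoms by
$t\in V_{|s|}$. The formula $E$ is not $N$-bounded, because $X$ occurs in
$A$. Call $\Sigma$ $N$-bounded if all its members other than $E$ are, and let
$\Sigma^\natural=\{F^\natural:F\in\Sigma\setminus\{E\}\}$. Apply ground
induction on $D(\Sigma)$ with the motive
\[
\forall N.\bigl(\Sigma\text{ is $N$-bounded}\to D(\Sigma^\natural,K_N)\bigr).
\]
Let $\Sigma$ be $N$-bounded. There are four cases.
\begin{itemize}
\item $\Sigma$ is an axiom. Then so is $\Sigma^\natural$, since pairing is
injective.
\item The principal formula is an arithmetical $F\ne E$. Its components are
$N$-bounded, and $\natural$ maps them onto the components of $F^\natural$.
Reapply the clause.
\item The principal formula is $\forall X\,B$. Choose $U=U_{m+2j+1}$ not in
$\Sigma$. Then $\Sigma,B(U)$ is $N$-bounded, so
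$D(\Sigma^\natural,B^\natural(U),K_N)$. Generalization gives
$D(\Sigma^\natural,K_N)$.
\item The principal formula is $E$, with the component $G$ at a closed term
of value $n$. Put $N'=\max(N,n+1)$. Then $\Sigma,G$ is $N'$-bounded and
$G^\natural=\neg A(V_n,V_{n+1})\in K_{N'}$. So $D(\Sigma^\natural,K_{N'})$.

For $j\ge N$, the variable $V_{j+1}$ occurs in none of $\Sigma^\natural$,
$K_j$ and $\forall Y\neg A(V_j,Y)$. Generalization therefore turns
$D(\Sigma^\natural,K_{j+1})$ into
$D(\Sigma^\natural,K_j,\forall Y\neg A(V_j,Y))$, and \eqref{eq:step} gives
$D(\Sigma^\natural,K_j)$. A downward number induction from $N'$ yields
$D(\Sigma^\natural,K_N)$.
\end{itemize}
At $\Sigma=\Lambda,E$ and $N=0$, the motive gives $D(\Lambda)$.
\end{proof}

The entailment \eqref{eq:step} is used inside two inductions, but it is never
turned into a conditional. This is why the argument stays within IGA.

\begin{lem}\label{lem:embed}
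Fix a finite derivation with simple formulas only, and let $D$ be defined for
its function symbols. Write any sequent in it as
$\exists X A_1,\dots,\exists X A_p,\Theta$, where $\Theta$ has no formula
$\exists X\,A$. Then
\[
D(\Delta,\forall X\neg A_1\rho),\ \dots,\ D(\Delta,\forall X\neg A_p\rho)\ \vI\ D(\Delta,\Theta\rho).
\]
Here $\Delta$ is a variable for an $\omega$-sequent, and $\rho$ is a variable
for an assignment of closed terms to the free number variables and of
variables $U_k$ to the free set variables.
\end{lem}

\begin{proof}
The induction on the derivation is external.

\emph{Initial sequents.} An instance of (i) is an axiom of $D$, provably in
$\PRA(f)$. For (ii), let $I$ be the existential formula. Use number induction
on $n$ with the motive $\forall t.(|t|=n\to D(0\notin U,I,t\in U))$. The base
is an axiom. In the step, choose the component of $I$ at $\nm n$. The
induction hypothesis covers its first conjunct, and its second gives an
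axiom. For (iii), invert the hypothesis at a fresh variable and substitute
$B\rho$ for that variable. Identity derives the negation of the resulting
formula, and cut removes it. The depth is fixed, since $\rho$ does not change
depths.

\emph{Logical rules.} The rules for $\land$, $\lor$ and $\exists x$ follow
from the clauses of $D$. For $\forall x$ and $\forall X$, use the induction
hypothesis at every value of $\rho$ on the eigenvariable. The hypotheses do
not depend on that value. For $\exists X\,A$ with witness $U$, the induction
hypothesis gives $D(\Delta,\Theta\rho,A(U)\rho)$. Invert the hypothesis
$D(\Delta,\forall X\neg A\rho)$ and cut.

\emph{Cuts.} An arithmetical cut is Lemma~\ref{lem:D}(6). In a cut on
$\exists X\,A$, the premise with $\forall X\neg A$ yields
$D(\Delta,\Theta\rho,\forall X\neg A\rho)$. Use the induction hypothesis for
the other premise with $\Delta,\Theta\rho$ in place of $\Delta$. Its extra
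hypothesis has just been derived, and the others follow by weakening.

\emph{Dependent choice.} Put $\Lambda=\Delta,\Theta\rho$. The induction
hypothesis, at any superset of $\Lambda$ and with the eigenvariable sent to
$U_k$, gives \eqref{eq:step} for $A\rho$. Apply Lemma~\ref{lem:dc}.
\end{proof}

\subsection{Derivability and accessibility}

Fix $\prec$ and $n$, and let every number code a finite sequence. Write
$\sigma*y$ for $\sigma$ extended by $y$. Let $\last(\sigma)$ be the last entry
of $\sigma$, or $n$ if $\sigma$ is empty. Express $\prec$ by an equation, and
put
\begin{gather*}
Q(x,X)=\forall y\,(y\not\prec\last(x)\lor x*y\notin X),\qquad
J(X)=\exists x\,(x\in X\land Q(x,X)),\\
W_{\prec,n}=\forall X\,(\pr{}\notin X\lor J(X)).
\end{gather*}
In $\ACA_0$, $W_{\prec,n}$ says that there is no descending sequence from
$n$.

\begin{lem}\label{lem:acc}
If the symbols of $D$ include those of $W_{\prec,n}$, then
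$\Acc_\prec\,\nm n$ and $D(W_{\prec,n})$ are interderivable in IGA.
\end{lem}

\begin{proof}
From accessibility, use ground induction with the following motive at $u$:
\[
\forall k.\forall s.\bigl(\last|s|=u\to D(s\notin U_k,J(U_k))\bigr).
\]
Choose the component of $J(U_k)$ at $s$. Its conjunct $s\in U_k$ gives an
axiom. For the component of $Q(s,U_k)$ at $t$, decide whether $|t|\prec u$.
If not, its first disjunct is a true literal. If so, the induction hypothesis
at $|t|$, for the term $s*t$, covers the second disjunct. The motive at $n$,
with $s=\pr{}$, gives $D(W_{\prec,n})$.

Conversely, inversion gives $D(\pr{}\notin U\lor J(U))$. Call a finite
sequence $\tau$ \emph{descending} if $n\succ\tau_0\succ\tau_1\succ\cdots$. Say
that $\tau$ \emph{refutes} the following formulas and no others:
\begin{itemize}
\item a false equation or inequation;
\item $s\notin U$ if $|s|$ is an initial segment of $\tau$, and $s\in U$ if
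$|s|$ and $\tau$ are incomparable;
\item $A\lor B$ if it refutes both $A$ and $B$, and $A\land B$ if it refutes
one of them;
\item $Q(s,U)$ if $|s|$ is a proper initial segment of $\tau$;
\item $J(U)$.
\end{itemize}
This relation is decided, and it persists when $\tau$ is extended. Apply
ground induction on $D(\Sigma)$ with the motive
\[
\forall\tau.\bigl(\tau\text{ is descending and refutes all members of }\Sigma
\to\Acc_\prec\,\last(\tau)\bigr).
\]
No $\tau$ refutes all members of an axiom. If a refuted $A\lor B$ is
principal, both components are refuted. If a refuted $A\land B$ or $Q(s,U)$ is
principal, some component is refuted; for $Q(s,U)$ take the entry of $\tau$
that follows $|s|$. In these cases the induction hypothesis applies to $\tau$
itself.

Suppose that $J(U)$ is principal, with the component at $s$. Every descending
extension $\tau'$ of $\tau$ that is longer than the sequence $|s|$ refutes
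this component. So $\last(\tau')$ is accessible for all such $\tau'$. If the
ends of all descending one-step extensions of $\tau'$ are accessible, then so
is $\last(\tau')$. Downward induction on the length gives
$\Acc_\prec\,\last(\tau)$.

Finally, the empty sequence refutes $\pr{}\notin U\lor J(U)$, and its end is
$n$.
\end{proof}

\section{Entailments as classical proofs}
\label{sec:upper}

The converse reads a term as true when it has a computable well-founded
evaluation tree. The reasoning in this section is classical and takes place
in $\DC$. ``Computable'' means partial computable relative to $f$.

\subsection{Evaluation trees}

Add a constant $\mathbf f$. For closed terms, the judgment $t\ev n$ has the
following clauses, where $[m=n]$ is $1$ or $0$ and $i\le1$.
\begin{gather*}
\frac{}{0\ev0}\quad
\frac{a\ev m}{\suc a\ev m+1}\quad
\frac{a\ev m}{\mathbf f\,a\ev f(m)}\quad
\frac{a\ev m\quad b\ev n}{(a=b)\ev[m=n]}\quad
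\frac{a\ev i}{\neg a\ev1-i}\\[3pt]
\frac{a\ev1}{a\lor b\ev1}\quad
\frac{b\ev1}{a\lor b\ev1}\quad
\frac{a\ev0\quad b\ev0}{a\lor b\ev0}\quad
\frac{u\,\nm m\ev1\text{ for all }m}{\cA u\ev1}\quad
\frac{u\,\nm m\ev0}{\cA u\ev0}\\[3pt]
\frac{b[a/x]\,\vec s\ev n}{(\lambda x.b)\,a\,\vec s\ev n}\quad
\frac{c\ev0\quad g\,\vec s\ev n}{\cR\,g\,h\,c\,\vec s\ev n}\quad
\frac{c\ev m+1\quad h\,\nm m\,(\cR\,g\,h\,\nm m)\,\vec s\ev n}{\cR\,g\,h\,c\,\vec s\ev n}
\end{gather*}
Let $e=\pr{o,d}$, where $o$ codes an instance of a clause with premises $j_i$,
and $d$ is a program. The pair $(e,j)$ is \emph{correct} if $o$ concludes $j$
and $d(i)$ converges for each premise. Its children are the pairs
$(d(i),j_i)$. Say that $e$ \emph{realizes} $j$ if every pair reachable from
$(e,j)$ is correct and there is no infinite sequence of successive children
from $(e,j)$.

This is a $\Pi^1_1$ statement. $\ACA_0$ proves that $e$ realizes $j$ exactly
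when $(e,j)$ is correct and each $d(i)$ realizes $j_i$. The pairs reachable
from a realizer form a set with a well-founded descendant relation. Induction
along it is available in $\ACA_0$ for arithmetical formulas, and in $\DC$ for
$\Pi^1_1$ formulas by (F1).

\begin{lem}\label{lem:eval}
$\ACA_0$ proves the following.
\begin{enumerate}
\item Uniqueness: if $t\ev m$ and $t\,\vec s\ev n$ have realizers, then
$\vec s$ is empty and $m=n$.
\item Conversion: if $c\hs c'$, then realizers of $c\ev n$ and of $c'\ev n$
can be computed from each other.
\item Replacement: from $p$ and realizers of $a\ev k$, $b\ev k$ and
$p[a/x]\ev n$, a realizer of $p[b/x]\ev n$ can be computed.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Induct along the first realizer, quantifying over the pairs reachable
from the second. The induction formula is arithmetical. Suppose that $t\ev m$
comes from a clause in the first two rows. No clause applies to $t$ with
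further arguments, so $\vec s$ is empty. If $m\ne n$, then by inspection some
term has different values in a premise of each of the two instances, against
the induction hypothesis. If $t\ev m$ comes from the $\lambda$ clause, then so
does $t\,\vec s\ev n$, and the induction hypothesis applies to the premises.
For $\cR$, apply it first to the argument $c$. The two instances then use the
same clause and the same numeral, and it applies to the remaining premises.

(2) Add or remove the root clause. For $\cR$, a realizer of $\nm m\ev m$ is
computable from $m$, and by (1) a numeral has no other value.

(3) Define $\mathrm{Sub}(p,e)$ by the recursion theorem, where $e$ realizes
$p[a/x]\ev n$. If $p=x\,\vec s$, then $\vec s$ is empty and $n=k$ by (1).
Return the given realizer of $b\ev k$. Otherwise $p$ itself displays the head
constructor and the arguments. The root instance of $e$ then has premises
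$p_i[a/x]\ev n_i$, with $p_i$ computed from $p$ and the numbers in the
instance. The judgments $p_i[b/x]\ev n_i$ are the premises of an instance
that concludes $p[b/x]\ev n$. Return this instance with the program
$i\mapsto\mathrm{Sub}(p_i,e_i)$, where $e_i$ is the $i$th child of $e$.

Each pair reachable from the output either lies in the realizer for $b$ or is
the image of a pair reachable from $e$. So it is correct. An infinite
sequence of children would enter the realizer for $b$ or project to such a
sequence from $e$, and neither is possible.
\end{proof}

\subsection{Soundness}

\begin{lem}\label{lem:sound}
If $\Gamma\vI c$, then $\DC$ proves that some program takes every closing
substitution $\theta$, with realizers of $\gamma\theta\ev1$ for
$\gamma\in\Gamma$, to a realizer of $c\theta\ev1$. For a derivation in RGA,
$\ACA$ proves the same.
\end{lem}

\begin{proof}
The induction on the derivation is external. Structural rules compose
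programs and substitutions. The premises of $a,\neg a\Rightarrow c$ are never
both realized, by uniqueness, and $\bot\N$ is never realized. Substitution of
equals is replacement. The other rules for $\neg$, $\lor$, $=$ and $\suc$ read
off finitely many clauses at the roots of the given realizers and reassemble
them. In particular, a realizer of a disjunction shows which case of
$\lor$-elimination to run. The head-step rules use conversion.

For the recursor rule, read off the value $k$ of $m$. Replace $m$ by $\nm k$
in $h\,m\,(\cR\,g\,h\,m)$ and apply the second clause for $\cR$.

To introduce $\cA u$, return the first clause for $\cA$, with the program that
on input $m$ runs the premise's program at $x:=\nm m$. To eliminate
$\neg\cA u$, read off the counterexample. The other two quantifier rules pass
between $a$ and the numeral of its value by replacement.

For number induction, iterate the program of the step. By induction on $k$,
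the $k$th iterate converges and realizes $c[\nm k]\ev1$. This is a $\Pi^1_1$
induction, available in both $\DC$ and $\ACA$. Finish by replacement. This
covers RGA.

For ground induction, apply $\theta$ and write $P=\mu\Phi$ and
$M=\lambda x.c$. The outer premises and replacement give a realizer $e_0$ of
$P\,\nm k\ev1$, where $k$ is the value of $t$. Define $H(n,e)$ by the
recursion theorem, for realizers $e$ of $P\,\nm n\ev1$. Removing two
$\lambda$ clauses gives a realizer of $\Phi(P,\nm n)\ev1$. Convert it to a
realizer of $\Phi(M,\nm n)\ev1$, and run the program of the middle premise on
the result.

The conversion recurses on the fixed syntax of $\Phi$. It treats positive
subterms at the value $1$ and negative subterms at the value $0$, with
numerals for the quantified variables. It keeps the realizers of subterms
without the recursion variable. It copies the clauses for $\neg$, $\lor$ and
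$\forall$, converting their premises. An occurrence of the recursion variable
has become $P\,\nm m$ at the value $1$, with some realizer $e'$. There the
conversion returns a $\lambda$ clause over $H(m,e')$, for $M\,\nm m\ev1$.

Every recursive call concerns a proper descendant of the current pair. So
$\Pi^1_1$ induction along $e_0$ shows, for each reachable pair
$(e,P\,\nm n\ev1)$, that $H(n,e)$ converges and realizes $c[\nm n/x]\ev1$.
Apply replacement to $H(k,e_0)$.
\end{proof}

From now on, closing substitutions send $f$ to $\mathbf f$. The clause for
$\mathbf f$ provides a realizer of $\Tot(\mathbf f)\ev1$.

\begin{lem}\label{lem:read}
$\DC$ proves the following, for each function symbol $g$ of $\PRA(f)$ and
each relation $\prec$.
\begin{enumerate}
\item A realizer of $g\,\nm{\vec m}\ev g(\vec m)$ is computable from $\vec m$.
\item $\Acc_\prec\,\nm n\ev1$ has a realizer if and only if there is no
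descending sequence from $n$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Apply Lemma~\ref{lem:sound} to the totality of $g$ and of the symbols in
its definition. This gives total functions $g^*$ and computable realizers of
$g\,\nm{\vec m}\ev g^*(\vec m)$. Apply it also to the defining equations. By
replacement and uniqueness, the starred functions satisfy them. So $g^*=g$,
by induction.

(2) By the recursion theorem, define $r(u)$ to unfold $\Acc_\prec\,\nm u$ and
treat the instance at $y$ as follows. If $y\not\prec u$, it realizes the first
disjunct by (1). Otherwise it chooses the second disjunct and continues with
$r(y)$. All reachable pairs are correct, and an infinite sequence of children
from $r(n)$ gives a descending sequence from $n$.

Conversely, follow a descending sequence through a given realizer. At each
step, (1) and uniqueness exclude the first disjunct. The result is an
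infinite sequence of children.
\end{proof}

\subsection{The conservation theorem}

\begin{thm}\label{thm:main}
For all claims $C_1,\dots,C_p,C$,
\[
\Tot(f),C_1,\dots,C_p\vI C
\quad\Longleftrightarrow\quad
\Sigma^1_1\text{-}\DC_0\vdash
C_1^{\mathrm{cl}}\land\dots\land C_p^{\mathrm{cl}}\to C^{\mathrm{cl}}.
\]
\end{thm}

\begin{proof}
One may assume that each claim has the form $\Acc_\prec\,\nm n$. The direction
from left to right is Lemmas~\ref{lem:sound} and~\ref{lem:read}(2). For the
other direction, let $W_1,\dots,W_p,W$ be the formulas $W_{\prec,n}$ of the
claims. The sequent $\neg W_1,\dots,\neg W_p,W$ has a derivation with simple
formulas only. Lemma~\ref{lem:embed}, with $\Delta$ empty, gives
$D(W_1),\dots,D(W_p)\vI D(W)$. Apply Lemma~\ref{lem:acc} on both sides.
\end{proof}

The theorem is classical, and it does not require the hypotheses to be true.
By (F4), every $\Pi^1_2$ sentence is equivalent to the statement that, for
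every $f$, a certain tree primitive recursive in $f$ has a path. So $\DC$
proves the sentence exactly when IGA derives $0=\nm1$ from $\Tot(f)$ and the
claim for that tree. All the transformations of proofs above are explicit
primitive recursions, which $\PRA$ verifies.

\begin{cor}\label{cor:iga}
\leavevmode
\begin{enumerate}
\item IGA and $\Sigma^1_1\text{-}\DC_0$ have the same $\Pi^0_2$ theorems, and
$\PRA$ proves them equiconsistent.
\item $\emptyset\vI\Con{RGA}$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Use Theorem~\ref{thm:main} and Lemma~\ref{lem:claims}.
(2) $\ACA_0$ proves that $(0=\nm1)\ev1$ has no realizer. By the last sentence
of Lemma~\ref{lem:sound}, $\PRA$ therefore proves $\Con{RGA}$ from the
consistency of $\ACA$. The theory $\Pi^0_\omega\text{-}\mathsf{CA}_0$ proves
that consistency: one $\omega$-jump codes the $\omega$-model of arithmetical
sets, and a second gives its satisfaction relation. By (F2), $\DC$ proves
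$\Con{RGA}$. Apply (1).
\end{proof}

Together with the second theorem for RGA and for IGA \cite{For26}, part 2
confirms two predictions of \cite[\S10.1]{For26}: IGA is not
$\Pi_1$-conservative over RGA, and $\Con{RGA}$ does not entail $\Con{IGA}$ in
IGA.

\section{The strength of OIGA}
\label{sec:oiga}

With ATI, ground induction can prove a recursively defined predicate decided.
The predicate may then be used negatively and in antecedents. Each accessible
ordering thus becomes the length of a classical hierarchy.

\begin{thm}\label{thm:oiga}
For every arithmetical sentence $A$, $\emptyset\vO A$ if and only if
$\JH_{<\kappa}\vdash A$.
\end{thm}

\subsection{Hierarchies from accessibility}

For a primitive recursive $\prec$ and an arithmetical $B(X,u,x)$, let
$\mathsf{Rec}(\prec,B)$ be the following classical first-order theory. It is
Peano arithmetic with a new predicate $H$, with induction and transfinite
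induction along $\prec$ for all formulas, and with the axiom
\[
\forall u\,\forall x\,\bigl(H\pr{u,x}\leftrightarrow
B(\{\pr{v,y}:v\prec u\land H\pr{v,y}\},u,x)\bigr).
\]

\begin{lem}\label{lem:rec}
There is a closed term $H$ such that $\WF(\prec)\vO A$ for every sentence $A$
that $\mathsf{Rec}(\prec,B)$ proves.
\end{lem}

\begin{proof}
Let $\pi_0,\pi_1$ be the projections of a bijective pairing. Let $B^*(h,z)$
be $B(X,\pi_0z,\pi_1z)$ with each atom $t\in X$ replaced by
$\pi_0t\prec\pi_0z\land h\,t$. Put $H=W\,W$ with
$W=\lambda w.\lambda z.B^*(w\,w,z)$. Then $H\,z$ reduces to $B^*(H,z)$ by head
steps.

By ATI and Lemma~\ref{lem:kit}, a formula built by $\neg,\lor,\forall$ from
parts that are decided at all numbers is itself decided. Apply ground
induction along $\prec$ with the motive
$\forall z.(\pi_0z=u\to(H\,z)\B)$. Each guarded atom of $B^*(H,z)$ is decided.
If its guard is false then the atom is false, and otherwise the induction
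hypothesis applies. So $B^*(H,z)$ is decided, and hence so is $H\,z$.

Under $\WF(\prec)$, every formula in the language with $H$ is therefore
decided. Excluded middle and conditional proof hold for these formulas, which
gives classical predicate logic. Conversion gives the recursion axiom. For an
instance of either induction scheme, assume its decided antecedent, apply the
corresponding rule, and discharge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oiga}, from right to left]
Suppose that $\Pi^0_\alpha\text{-}\mathsf{CA}_0$ proves $A$, with
$\alpha<\kappa$. Order the pairs $(p,\beta)$, with $p$ a number and
$\beta\le\alpha$, lexicographically. By (F2), $\DC$ proves this order
well-founded. So $\emptyset\vI\WF(\prec)$, by Theorem~\ref{thm:main}.

Write $S_p$ for the column of $H$ at $(p,\alpha)$. Choose $B$ to impose the
following definitions, with a coding under which $q,r<p$.
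\begin{itemize}
\item If $p=\pr{1,q,r}$, then $S_p$ is the join of $S_q$ and $S_r$.
\item If $p=\pr{2,q,e}$, then $S_p$ is the $e$th set recursively enumerable in
$S_q$.
\item If $p=\pr{3,q}$, then the column at $(p,\beta)$, for $\beta<\alpha$, is
level $\beta$ of the jump hierarchy over $S_q$, and $S_p$ collects these
levels.
\item Otherwise $S_p$ is empty.
\end{itemize}
Interpret set quantifiers as ranging over the $S_p$. Provably in
$\mathsf{Rec}(\prec,B)$, these sets are closed under join,
$\Sigma^0_1$-comprehension and hierarchies along $\alpha$. The schemes give
set induction and the well-orderedness of $\alpha$. This interprets
$\Pi^0_\alpha\text{-}\mathsf{CA}_0$ and leaves arithmetical sentences
unchanged. Apply Lemma~\ref{lem:rec}.
\end{proof}

\subsection{Stages}

\begin{proof}[Proof of Theorem~\ref{thm:oiga}, from left to right]
Fix a derivation of $A$. Fix also derivations of totality and of the defining
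equations for the function symbols involved in $A$. Let $K$ exceed all their
heights by at least $3$, and write $\varphi_k(\delta)$ for
$\varphi(k,\delta)$.

Work in $\JH_{<\kappa}$. By arithmetical recursion on $\beta<\varphi_K(0)$,
say that $t\ev n$ holds \emph{at stage $\beta$} if it concludes an instance of
a clause whose premises all hold at stages below $\beta$. The stages increase
with $\beta$. A term is \emph{true} at a stage if it has the value $1$ there.

The proof of Lemma~\ref{lem:eval} applies with induction on stages. It gives
uniqueness, and replacement in this form: if $a\ev k$ holds at some stage,
$b\ev k$ at stage $\delta$, and $p[a/x]\ev n$ at stage $\beta$, then
$p[b/x]\ev n$ holds at stage $\delta+\beta$. So for an $\varepsilon$-number
$\lambda$, the judgments that hold below $\lambda$ are closed under the
finitary clauses, conversion and replacement.

For $k\ge1$, call $\lambda<\varphi_K(0)$ \emph{$k$-critical} if it is in the
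range of $\varphi_k$. Call $\Gamma\vdash c$ \emph{$k$-valid} if, for every
$k$-critical $\lambda$ and every closing $\theta$, truth of all of
$\Gamma\theta$ below $\lambda$ implies truth of $c\theta$ below $\lambda$. A
$k$-valid judgment is $(k+1)$-valid. It suffices to show that each rule leads
from $k$-valid premises to a $(k+1)$-valid conclusion.

All rules except $\cA$-introduction, ATI and ground induction preserve
$k$-validity itself. This follows from the closure properties, as in
Lemma~\ref{lem:sound}. Number induction now needs only induction for a
formula arithmetical in the stage set.

For the three remaining rules, let $\lambda$ be $(k+1)$-critical, so that
$\varphi_k(\lambda)=\lambda$. The finitely many members of $\Gamma\theta$ are
true below $\lambda'=\varphi_k(\delta)$ for some $\delta<\lambda$, and
$\lambda'<\lambda$.
\begin{itemize}
\item \emph{$\cA$-introduction.} Every numeral instance is true below
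$\lambda'$, so the universal is true at stage $\lambda'$.
\item \emph{ATI.} Every instance has the value $1$ or $0$ below $\lambda'$.
Either all have the value $1$ or some has the value $0$. So $\cA u$ has a
value at stage $\lambda'$, and $(\cA u)\B$ is true at stage $\lambda'+2$.
\item \emph{Ground induction.} Let $P$ and $M$ be as in
Lemma~\ref{lem:sound}. For $\beta<\lambda$ put
$\lambda_\beta=\varphi_k(\delta+\beta+1)<\lambda$. Prove by induction on
$\beta$ that if $P\,\nm n$ is true at stage $\beta$, then $c[\nm n/x]$ is true
below $\lambda_\beta$.

Indeed, $\Phi(P,\nm n)$ is true before stage $\beta$. Put
$\eta=\varphi_k(\delta+\beta)\ge\beta$. Whenever $P\,\nm m$ is true before
stage $\beta$, the induction hypothesis makes $M\,\nm m$ true at stage $\eta$.
By recursion on the syntax of $\Phi$, the term $\Phi(M,\nm n)$ is true at
stage $\eta+j$ for a finite $j$, and so below $\lambda_\beta$. The middle
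premise, used at $\lambda_\beta$, completes the step. The outer premises and
replacement now give the conclusion below $\lambda$.
\end{itemize}

Thus $A$ is true at some stage. The argument of Lemma~\ref{lem:read}(1) shows
that the function symbols of $A$ take their correct values. An external
induction on subformulas then shows that a numeral instance with the value $1$
holds and one with the value $0$ fails. So $A$ holds.
\end{proof}

\begin{cor}\label{cor:oiga}
OIGA derives $\Con{IGA}$, and OGA derives $\Con{RGA}$.
\end{cor}

\begin{proof}
By (F2), (F3) and Corollary~\ref{cor:iga}(1),
$\Pi^0_{\omega^\omega}\text{-}\mathsf{CA}_0$ proves $\Con{IGA}$. Apply
Theorem~\ref{thm:oiga}.

Lemma~\ref{lem:rec} uses accessibility only for the rule of transfinite
induction along $\prec$. For $\alpha=\omega$, the lexicographic order above
has type $\omega^2$. The rule then follows from two nested number inductions,
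with the motives $\forall v\prec(p,0).\,c[v]$ and
$\forall v\prec(p,n).\,c[v]$. So OGA derives the arithmetical theorems of
$\Pi^0_\omega\text{-}\mathsf{CA}_0$. By the proof of
Corollary~\ref{cor:iga}(2), these include $\Con{RGA}$.
\end{proof}

The route to $\Con{IGA}$ considered in \cite[\S10.4]{For26} needs a truth
predicate with stages cofinal in $\kappa$, and OIGA's accessibility ends
there. The derivation above needs accessibility only for an order of type
$\omega^{\omega+1}$. Induction along $\kappa$ is then proved, for decided
predicates, inside the interpreted classical theory.

\section{What falsifies a notation claim}
\label{sec:claims}

Every nonempty primitive recursive tree $T$ has a code with the same paths.
Let $s(z,\sigma)$ be the index, given by the parameter theorem for primitive
recursive functions, of $n\mapsto\{z\}(z,\sigma,n)$. Let $d$ be an index of
the primitive recursive function that sends $(z,\sigma,n)$ to
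$\pr{2,s(z,\sigma*n)}$ if $\sigma*n\in T$, and to the zero code otherwise. Put
$a_T=\pr{2,s(d,\pr{})}$. A path of $a_T$ records the numbers $n$ that it
chooses, and these form a path of $T$. Conversely, a path of $T$ computes a
path of $a_T$. $\ACA_0$ proves both facts.

\begin{thm}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item IGA$[a]$ is inconsistent if and only if
$\Sigma^1_1\text{-}\DC_0\vdash a\notin\KO$.
\item Suppose that no $0^{(\omega^k)}$, $k<\omega$, computes a path of $a$.
Then IGA$[a]$ is consistent, and every $\Pi^0_2$ sentence that it derives is
true.
\item For each $k$ there is a code $a$ such that IGA$[a]$ is inconsistent and
every path of $a$ computes $0^{(\omega^k)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) This is Theorem~\ref{thm:main} with Lemma~\ref{lem:claims}.

(2) Let $\KO\,\nm a\vI\pi$, where $\pi$ is $\Pi^0_2$. Then $\DC$ proves
$a\in\KO\to\pi$, which is equivalent to a $\Sigma^1_1$ sentence. By (F2),
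$\JH_{<\omega^\omega}$ proves it too. The sets computable from some
$0^{(\omega^k)}$ form an $\omega$-model of that theory. This model contains no
path of $a$, so it satisfies $a\in\KO$. Hence $\pi$ is true.

(3) Apply (F4) to ``$X$ is the jump hierarchy over the empty set along
$\omega^k$'', obtaining a tree $T$. By (F2), $\DC$ proves that $T$ has a path.
So IGA$[a_T]$ is inconsistent, by (1). Every path of $a_T$ computes the
hierarchy.
\end{proof}

By parts 2 and 3, a set computes a path for every inconsistent notation claim
exactly when it computes all the sets $0^{(\omega^k)}$. Ford's inconsistent
example has a constant descent \cite[\S9.7]{For26}. Part 3 shows that IGA
also detects descents that are not arithmetical. Part 2 contains his
prediction for codes without hyperarithmetic paths. That prediction does not
survive the addition of ATI.

\begin{thm}\label{thm:harrison}
There is a code $a\notin\KO$ with no hyperarithmetic path such that
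$\KO\,\nm a\vO0=\nm1$. For the same code, IGA$[a]$ is consistent.
\end{thm}

\begin{proof}
A \emph{hierarchy on} a tree $T$ is a set $X$ such that, for each
$\sigma\in T$, the column $(X)_\sigma$ is the jump of
$\{\pr{\sigma*n,y}\in X:\sigma*n\in T\}$. Let $T^e$ be the tree of sequences
whose nonempty initial segments $\tau$ all satisfy $\{e\}(e,\tau)=0$. Apply
(F4) to the arithmetical formula ``$X$ is a hierarchy on $T^e$'', obtaining
trees $T_e$. Let $d$ be an index of the primitive recursive test for
$\tau\in T_e$, with $0$ for yes, and put $T=T_d$. Then $\ACA_0$ proves
$T=T^d$. So it proves that $T$ has a path if there is a hierarchy on $T$, and
that every path of $T$ computes a hierarchy on $T$.

If $T$ were well-founded, it would carry a hierarchy and so have a path.
Therefore $T$ has a path. Let $g$ be any path, and let $X\le_Tg$ be a
hierarchy on $T$. The columns $X_n=(X)_{g\restriction n}$ satisfy
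$X_{n+1}'\le_TX_n$. By (F5), $g$ computes every hyperarithmetic set, so $g$ is
not hyperarithmetic. Thus $a=a_T$ lies outside $\KO$ and has no
hyperarithmetic path. By Theorem~\ref{thm:threshold}(2), IGA$[a]$ is
consistent.

Let $\tau\prec\sigma$ mean that $\tau=\sigma*n\in T$ for some $n$. By
Theorem~\ref{thm:main}, $\KO\,\nm a\vI\WF(\prec)$. Let $B(X,u,x)$ say
$x\in X'$. The theory $\mathsf{Rec}(\prec,B)$ is inconsistent. In any model of
it, the definable sets would form a model of $\ACA_0$ in which $H$ is a
hierarchy on $T$. So $T$ would have a definable path $g$. Transfinite
induction along $\prec$, for the formula ``$\sigma$ is not an initial segment
of $g$'', gives a contradiction at the empty sequence. Lemma~\ref{lem:rec} now
yields $\KO\,\nm a\vO0=\nm1$.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Grounded arithmetic.}
The systems and the questions are Ford's \cite{For26}. He derives $\Con{RGA}$
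in OIGA, and he derives $\Con{IGA}$ in extensions of IGA by a reflection rule
or a bivalence rule. From a companion paper he reports the accessibility
ordinal $\kappa$ of IGA and OIGA, a staged $\omega$-model, and a derivation in
IGA of the consistency of Peano arithmetic. The clauses of
Section~\ref{sec:upper} follow his $\omega$-semantics.

\paragraph{Positive induction.}
J\"ager and Strahm \cite{JS96} obtained the ordinal $\kappa$ for fixed-point
theories with positive number induction. Probst \cite{Pro06}, and
independently Afshari and Rathjen \cite{AR10}, obtained it when fixed-point
induction for positive formulas is added, by interpretations in $\DC$. Arai
\cite{Ara18} extended the bound to further classes of induction formulas.
These are the closest precedents for Lemma~\ref{lem:sound}. A grounded system
also requires that no term have two values, and realizers make this provable
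together with ground induction. Corollary~\ref{cor:oiga} shows that the
resulting bound cannot extend to ATI.

\paragraph{Constructive reductions.}
Formalizing infinitary proof theory in a constructive theory of inductive
definitions is a method of Buchholz and Sieg \cite{BFPS81}.
Lemma~\ref{lem:D} consists of the usual lemmas of Sch\"utte and Tait
\cite{Sch77,Tai68}, with motives that IGA admits. The side sequent in
Lemma~\ref{lem:embed} plays the part of a forcing condition, as in the
conservation proofs of Coquand and Hofmann \cite{CH99} and Avigad
\cite{Avi00}. Cantini \cite{Can86} reduced dependent choice to iterated
comprehension by proof-theoretic means. Realizability for strictly positive
fixed points appears in \cite{BFPS81,Buc97,RS02}.

\paragraph{Stages.}
The upper bound for OIGA is an asymmetric interpretation, of the kind that
Cantini used for Kripke--Feferman truth \cite{Can89}. Its bounds by finite
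levels of the Veblen hierarchy parallel Rathjen's analysis of Kripke--Platek
set theory with $\Sigma_1$-foundation \cite{Rat92}. For comparison, the
partial truth theory PKF of Halbach and Horsten \cite{HH06}, which has no
induction over its fixed point, has the strength $\kappa$.

\paragraph{Pseudo-well-orderings.}
Harrison \cite{Har68} studied recursive ill-founded orders without
hyperarithmetic descending sequences. Friedman \cite{Fri76} showed that some
of them carry no jump hierarchy. That result suggested
Theorem~\ref{thm:harrison}, which needs a formal contradiction and obtains it
by a diagonal tree. Marcone and Montalb\'an \cite{MM11} matched the Veblen
operator $\varphi(\alpha,\cdot)$ on linear orders with the jump
$0^{(\omega^\alpha)}$. The threshold in Theorem~\ref{thm:threshold}
corresponds to the finite levels of their result.

\section{Conclusion}
\label{sec:concl}

Ford showed that G\"odel's argument survives in grounded arithmetic when its
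implications are read as entailments. The same reading recovers every
$\Pi^1_2$ theorem of $\Sigma^1_1\text{-}\DC_0$ in IGA, as an entailment
between claims, and IGA derives no other such entailment. A grounded theorist
who adopts a notation claim is thus committed to exactly the further claims
that a classical theorist would draw from it by dependent choice. ATI changes
this balance. It leaves the accessible Veblen notations as they were, but it
raises the consistency strength and makes further false claims inconsistent.

\paragraph{Open questions.}
\begin{itemize}
\item \emph{Entailments in OIGA.} Theorem~\ref{thm:oiga} determines the
arithmetical theorems. Which entailments between claims does OIGA derive? They
are not those of $\JH_{<\kappa}$, which proves $\kappa$ well-ordered.
\item \emph{Closing off.} What is the strength of the Kripke universes of
\cite[\S10.4]{For26}, in which a truth atom is declared decided?
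\item \emph{Proof length.} The translation into IGA uses partial cut
elimination. Can it be made polynomial?
\end{itemize}

\end{document}
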